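# Grid discretization of convex problems with integer linear criteria: when the containment property can be dropped

Claude

*Autonomous unpublished manuscript*

## Preface

Bednarczuk [1, Theorem 2.2.1] derived upper Hausdorff continuity of minimal points from the containment property $(CP)$. We determine how far this assumption can be removed when a convex feasible set is replaced by its points on a fine grid and the criteria are linear with integer coefficients.

Let $X\subset R^n$, $n\ge2$, be a convex body, that is, a compact convex set with nonempty interior. Let $C$ be an integer $m\times n$ matrix of rank $r\ge1$, and let $\mathcal K=R^m_+$. We compare the problem
$$\mathcal K-\min\ Cx\quad\text{subject to } x\in X \qquad (P_0)$$
with its discretization of mesh $h>0$ and shift $\xi\in[0,1)^n$,
$$\mathcal K-\min\ Cx\quad\text{subject to } x\in X\cap h(\xi+Z^n). \qquad (P_{h,\xi})$$
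A minimal point of $(P_{h,\xi})$ in the outcome space is **$\varepsilon$-spurious** if its distance from the minimal point set of $(P_0)$ is at least $\varepsilon$. Under $(CP)$ such points disappear as $h\to0$. Without $(CP)$ their number is governed by the exponent
$$d=\min\{n-3,\ r-2\}.$$

For every convex body and every fixed $\varepsilon>0$, we prove that there are $O(h^{-d})$ such points, uniformly in the shift, and $o(h^{-d})$ on average over the shift. Both estimates are best possible for each matrix $C$ with $d\ge0$ that satisfies
$$Cv\in\operatorname{int}\mathcal K\quad\text{for some }v\in R^n. \qquad (S)$$
Three cases result.

| | For every convex body | For some polytope, under $(S)$ |
|---|---|---|
| $d=-1$ | upper Lipschitz continuity for every shift | |
| $d=0$ | upper Hausdorff continuity in probability for a uniform random shift | continuity fails for the zero shift |
| $d\ge1$ | the estimates above | continuity fails for **every** shift |

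Under $(S)$, therefore, $(CP)$ can be dropped for randomly shifted grids exactly when there are at most three variables or the criteria have rank at most two. For independent random samples, by contrast, $(CP)$ is necessary (Proposition 1.1).

Quantitative forms of Bednarczuk's theorem [2] assume a growth rate of containment. Finite approximations of Pareto sets were studied by Nefedov [8], by Sobol' and Myshetskaya [10], and by Eichfelder and Stein [6]. Ondes and Hunter [9] obtained a square-root error bound for two convex quadratic criteria.

The closest results come from integer programming. For a polytope with a rational constraint matrix, the proximity theorem of Cook, Gerards, Schrijver and Tardos [4] excludes $\varepsilon$-spurious points for small $h$. Kocuk and Morán Ramírez [7] estimate the integrality gap of a single criterion over several classes of convex sets. Here we must treat all the sets $\{x\in X\mid Cx\le y\}$ at once, and they can be arbitrarily thin. We know of no earlier count of spurious points for general convex bodies, nor of the threshold above.

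Section 1 fixes the notation. Section 2 contains a rounding argument and a packing argument, from which the upper estimates follow in Section 3. The examples are constructed in Section 4, and Section 5 states the resulting classification.

## 1 Containment property and discretization

Inequalities between vectors are coordinatewise. Distances refer to the maximum norm $|\cdot|$, and $|\cdot|_1$ is the sum norm. Put $A=C(X)$ and
$$\Gamma(h,\xi)=C\big(X\cap h(\xi+Z^n)\big),\qquad M(h,\xi)=\mathrm{Min}(\Gamma(h,\xi)|\mathcal K).$$
Let $N_\varepsilon(h,\xi)$ be the number of $\varepsilon$-spurious points of $M(h,\xi)$, and let
$$E(h,\xi)=\max_{y\in M(h,\xi)}\operatorname{dist}(y,\mathrm{Min}(A|\mathcal K)).$$
Upper Hausdorff continuity at $h=0$ means that $E(h,\xi)\to0$. We also use the rational polyhedral cone $D=\{v\in R^n\mid Cv\ge0\}$.

**Definition 1.1** The **gap** of $y\in A$ is
$$g(y)=\max\{|y-q|_1\mid q\in A,\ q\le y\}.$$

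This is the value of Benson's efficiency test [3]. A maximizer $q$ is minimal, so $\operatorname{dist}(y,\mathrm{Min}(A|\mathcal K))\le g(y)$.

**Definition 1.2 ([1])** The set $A$ has the **containment property** $(CP)$ if, for each $\varepsilon>0$, the set $\mathrm{Min}(A|\mathcal K)+\mathcal K$ contains a uniform neighbourhood of
$$A(\varepsilon)=\{y\in A\mid \operatorname{dist}(y,\mathrm{Min}(A|\mathcal K))\ge\varepsilon\}.$$

**Proposition 1.1** *Suppose that $(S)$ holds and $(CP)$ fails for $A$. There are $\varepsilon,\beta>0$ with the following property. For every $N\ge2$, the outcomes of $N$ independent uniform points of $X$ have a minimal point in $A(\varepsilon)$ with probability at least $\beta$.*

**Proof.** By compactness, $A+\operatorname{int}\mathcal K=\mathrm{Min}(A|\mathcal K)+\operatorname{int}\mathcal K$. If this open set contained every compact set $A(2\varepsilon)$, then $(CP)$ would hold. Hence some $A(2\varepsilon)$ contains a weakly minimal point $Cx_0$. By separation, $x_0$ minimizes $f(x)=\langle\ell,Cx\rangle$ on $X$ for some nonzero $\ell\ge0$. By $(S)$, $f\ne0$.

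Choose a cap $B=X\cap\{f\le t\}$ of relative volume $1/N$. For small $\lambda>0$, independent of $N$, the set $B'=x_0+\lambda(B-x_0)\subset B$ satisfies $C(B')\subset A(\varepsilon)$. With probability $\lambda^n(1-1/N)^{N-1}\ge\lambda^n/e$, exactly one sample point lies in $B$, and it lies in $B'$. Its outcome is minimal in the sample. □

## 2 Minimal points of discretized sets

A translation of $X$ only changes the shift. It affects neither estimates uniform in $\xi$ nor averages over $\xi$. In Sections 2 and 3 we may therefore assume that $[-\sigma,\sigma]^n\subset X$ for some $\sigma>0$.

We rescale by $R=1/h$ and write
$$\Lambda=\xi+Z^n,\qquad M_R=\mathrm{Min}(C(RX\cap\Lambda)|\mathcal K),\qquad g_R(y)=Rg(y/R).$$
Positive constants $c,c_1,c_2,\dots$ depend only on $X$ and $C$, and $c$ may change from line to line. The number $R$ is assumed large. By convexity,
$$x\in(R-\theta)X,\quad 0\le\theta\le R\quad\Longrightarrow\quad x+[-\sigma\theta,\sigma\theta]^n\subset RX. \tag{1}$$

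We shall construct $O(R^{d+1})$ points in the outcome space, called anchors. Below each $y\in M_R$ with a large gap lies a long segment that stays close to the anchors. The segments can be chosen so that only boundedly many pass near any one anchor. Double counting then bounds their total length.

### 2.1 Anchors

If $r<n$, let $\mathcal V=\{\ker C\}$. If $r=n$, let $\mathcal V$ consist of all intersections of kernels of rows of $C$, other than $\{0\}$ and $R^n$. In both cases $\mathcal V$ is a finite family of rational subspaces, each of some codimension $k$ with $1\le k\le d+2$.

For $V\in\mathcal V$ fix a linear map $\pi_V:R^n\to R^k$ with kernel $V$ and $\pi_V(Z^n)=Z^k$. Put $Y_V=\pi_V(X)$. For $z\in\partial Y_V$ let $a_V(z)$ be the point of least Euclidean norm in $X\cap\pi_V^{-1}(z)$. The map $a_V$ is Borel.

**Definition 2.1** Given $c_1>0$, consider all pairs $(V,x)$ such that
$$V\in\mathcal V,\qquad x\in\pi_V(\Lambda),\qquad x=(R-\theta)z,\quad z\in\partial Y_V,\quad 0\le\theta\le c_1.$$
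Each pair defines an **anchor** $RCa_V(z)\in R^m$. Anchors are counted with multiplicity.

For fixed $V$, the unit cubes centred at these points $x$ have disjoint interiors and lie in $(R+c)Y_V\setminus(R-c)Y_V$. Comparing volumes gives
$$\#\{\text{anchors}\}\le cR^{d+1}. \tag{2}$$

**Proposition 2.1** *There are $c_1,c_2,c_3$ such that, whenever $y\in M_R$, $q\in RA$, $q\le y$ and $|y-q|_1\ge c_2$, some anchor lies within distance $c_3$ of $q$.*

**Proof.** Write $y=Cx$ with $x\in RX\cap\Lambda$.

*Case $r<n$.* Let $V=\ker C$, so that $C=T\pi_V$ with $T$ injective. Take the largest $\theta_0\in[0,R]$ for which $q=Cx'$ with $x'\in(R-\theta_0)X$. The Minkowski gauge of $Y_V$ equals $R-\theta_0$ at $\pi_Vx'$.

The cone $D$ is generated by finitely many integer vectors. Express $x-x'\in D$ as a nonnegative combination of them and round the coefficients down. This gives $v\in D\cap Z^n$ with $|x-v-x'|\le c$. For $c_2$ large we have $Cv\ne0$, so minimality of $y$ forces $x-v\notin RX$. By (1), $\theta_0\le c$.

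Applying (1) to $(1-1/(\sigma R))x'$ gives $\hat x\in RX\cap\Lambda$ with $|\hat x-x'|\le c$. The gauge is Lipschitz, so $\pi_V\hat x=(R-\theta)z$ with $z\in\partial Y_V$ and $0\le\theta\le c$. For $c_1$ large this defines the anchor $RTz$, and $|RTz-q|\le c$.

*Case $r=n$.* Let $\Delta$ be a positive common multiple of the nonzero $n\times n$ minors of $C$. Consider the polytope
$$P=\Big\{x'\ \Big|\ \Delta\Big\lfloor\frac{q_i-y_i}{\Delta}\Big\rfloor\le (C(x'-x))_i\le\Delta\Big\lceil\frac{q_i-y_i}{\Delta}\Big\rceil,\ \ i=1,\dots,m\Big\}.$$
It meets $RX$ and has diameter at most $c$. By Cramer's rule its vertices belong to $\Lambda$. Every $x'\in P$ satisfies $Cx'\le y$ and $|Cx'-q|\le\Delta$, so $Cx'\ne y$ if $c_2>m\Delta$. Hence no vertex of $P$ lies in $RX$.

Let $F$ be a face of $P$ of least dimension that meets $RX$. Then $\dim F\ge1$, and the relative boundary of $F$ misses $RX$. By convexity,
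$$RX\cap\operatorname{aff}F\subset F. \tag{3}$$
For large $R$ this excludes $\dim F=n$. Thus the direction space $V$ of $F$ belongs to $\mathcal V$.

Since $F$ contains a vertex of $P$ and meets $RX$, the point $\pi_V(F)$ lies in $\pi_V(\Lambda)\cap RY_V$. Write it as $(R-\theta)z$ with $z\in\partial Y_V$ and $0\le\theta\le R$. The point $(R-\theta)a_V(z)$ belongs to $\operatorname{aff}F$ and to $(R-\theta)X$. By (1) and (3), it belongs to $P$, and $2\sigma\theta\le\operatorname{diam}P$. For $c_1$ large, $RCa_V(z)$ is therefore an anchor at bounded distance from $q$. □

From now on $c_1,c_2,c_3$ are fixed.

### 2.2 Segments below minimal points

**Lemma 2.1** *Let $a\in R^m$, $v\in\mathcal K$ and $\rho>0$. A set of pairwise incomparable points of a translate of $Z^m$, all within distance $\rho$ of $\{a+tv\mid t\text{ real}\}$, has at most $(4\rho+1)^m$ elements.*

**Proof.** Order the coordinates so that $v_1\ge\dots\ge v_m$. Let $y,y'$ be points of the set within $\rho$ of $a+tv$ and $a+t'v$, respectively. Suppose that $y_i=y_i'$ for $i>j$ and $y_j-y'_j>4\rho$. Then $(t-t')v_j>2\rho$, hence $(t-t')v_i>2\rho$ and $y_i>y_i'$ for all $i\le j$. This contradicts incomparability.

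Thus, once the coordinates after the $j$-th are fixed, the $j$-th takes at most $4\rho+1$ values. □

For $q\in R^m$ let $q^+$ be the least point of $C\xi+Z^m$ with $q^+\ge q$. List the finite set $W=\{q^+\mid q\in RA\}$ in order of nondecreasing coordinate sum, with ties broken once and for all.

For $y\in M_R$ let $w(y)$ be the first element $w$ of this list with $w\le y$. It exists because $y\in W$. Put
$$v(y)=y-w(y),\qquad I(y)=\{y-\lambda v(y)\mid 1/4\le\lambda\le3/4\}.$$
Since $q\le y$ implies $q^+\le y$, we have
$$|v(y)|_1\ge g_R(y)-m. \tag{4}$$

The next proof uses an exchange of endpoints, in the spirit of the classical argument that optimal transport rays do not cross.

**Proposition 2.2** *For every $b\in R^m$ and $\rho>0$, the number of $y\in M_R$ with $\operatorname{dist}(b,I(y))\le\rho$ is bounded in terms of $m$ and $\rho$ alone.*

**Proof.** For such a point $y$ write $w=w(y)$, $v=v(y)$ and
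$$b=y-\lambda v+\zeta=w+(1-\lambda)v+\zeta,\qquad 1/4\le\lambda\le3/4,\quad|\zeta|\le\rho .$$
Let $J=\{i\mid v_i\le4\rho\}$. For $i\in J$, both $y_i$ and $w_i$ are within $4\rho$ of $b_i$. For $i\notin J$ we have $w_i<b_i<y_i$. Call $J$, together with the values $(y_i,w_i)_{i\in J}$, the type of $y$. The number of types is bounded in terms of $m$ and $\rho$.

If $y$ and $y'$ have the same type, then $w(y')\le y$ and $w(y)\le y'$. Both $w(y)$ and $w(y')$ were chosen first in the same list, so they are equal to one point $w$. With the corresponding notation for $y'$,
$$(1-\lambda)v+\zeta=(1-\lambda')v'+\zeta'.$$
Hence all points of this type lie within $8\rho$ of $\{w+tv'\mid t\text{ real}\}$. They are pairwise incomparable, and Lemma 2.1 applies. □

## 3 Upper Hausdorff continuity of minimal points without the containment property

**Theorem 3.1** *Let $X\subset R^n$, $n\ge2$, be a convex body and let $C$ be a nonzero integer matrix. There are $c,h_0>0$ for which the following hold.*

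*(i) For all $0<h\le h_0$ and all $\xi$,*
$$\sum_{y\in M(h,\xi),\ g(y)>ch}g(y)\ \le\ c\,h^{-d}.$$
*In particular, $N_\varepsilon(h,\xi)\le c\,h^{-d}/\varepsilon$ whenever $\varepsilon>ch$.*

*(ii) For every $\varepsilon>0$,*
$$\lim_{h\to0}\ h^{d}\int_{[0,1)^n}N_\varepsilon(h,\xi)\,d\xi=0 .$$

**Proof.** (i) Put $\rho=c_3+1$ and $c_4=4c_2+2m$. Let $y\in M_R$ satisfy $g_R(y)\ge c_4$, and choose $q\in RA$ with $q^+=w(y)$.

For $1/4\le\lambda\le3/4$, the point $q_\lambda=y-\lambda(y-q)$ belongs to $RA$ and satisfies $q_\lambda\le y$. By (4), $|y-q_\lambda|_1\ge c_2$. Moreover, $q_\lambda$ is within distance $1$ of $y-\lambda v(y)$. Proposition 2.1 shows that the balls of radius $\rho$ about the anchors cover $I(y)$.

The segment $I(y)$ has length at least $g_R(y)/(4m)$. Hence at least $g_R(y)/(8m\rho)$ anchors lie within $\rho$ of it. By Proposition 2.2, each anchor is counted for boundedly many $y$. Now (2) gives
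$$\sum_{y\in M_R,\ g_R(y)\ge c_4}g_R(y)\le cR^{d+1}.$$
Division by $R$ proves (i).

(ii) Call an anchor $b$ *active* if some $y\in M_R$ satisfies
$$y\ge b-\rho\mathbf 1,\qquad |y-b|_1\ge\varepsilon R/5,$$
where $\mathbf 1=(1,\dots,1)$. If $g_R(y)\ge\varepsilon R$ and $R$ is large, then by (4) every anchor within $\rho$ of $I(y)$ is active. The same double counting yields
$$\varepsilon R\,N_\varepsilon(h,\xi)\le c\,\#\{\text{active anchors}\}.$$
It suffices to show that, for each $V\in\mathcal V$ of codimension $k$, the mean number of active anchors associated with $V$ is $o(R^{k-1})$.

After a unimodular change of variables, $\pi_V$ is the projection onto the first $k$ coordinates. Write $\xi=(\xi',\xi'')$ accordingly. Summing over $x\in\xi'+Z^k$ and integrating over $\xi'$ amounts to integrating over $x\in R^k$. In the coordinates $x=(R-\theta)z$ we have
$$dx=(R-\theta)^{k-1}d\theta\,d\nu(z),$$
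where $\nu$ is a finite measure on $\partial Y_V$ independent of $R$.

Put $a=a_V(z)$. By translation invariance in $\xi''$, the grid can be written as $(R-\theta)a+(0,\eta)+Z^n$ with $\eta$ uniform in $[0,1)^{n-k}$. Translate the grid and the body by $-Ra$. The anchor moves to the origin, the body becomes $R(X-a)$, and the grid becomes
$$\Lambda_0=-\theta a+(0,\eta)+Z^n,$$
which does not depend on $R$. The required mean is therefore at most
$$R^{k-1}\int_{\partial Y_V}\int_0^{c_1}\int_{[0,1)^{n-k}}\chi_R(z,\theta,\eta)\,d\eta\,d\theta\,d\nu(z). \tag{5}$$
Here $\chi_R$ is the indicator of the event that
$$S_R=\{y\in C(R(X-a)\cap\Lambda_0)\mid y\ge-\rho\mathbf 1\}$$
has a minimal point $y$ with $|y|_1\ge\varepsilon R/5$.

Fix $(z,\theta,\eta)$. The convex set $X-a$ contains $0$, so the sets $S_R$ increase with $R$. Their union is bounded below and lies in a translate of $Z^m$. By Dickson's lemma [5], such a set has finitely many minimal points, and each of its elements lies above one of them. For large $R$ these finitely many points belong to $S_R$, and they are then its only minimal points. Thus $\chi_R(z,\theta,\eta)=0$ for all large $R$.

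By dominated convergence, (5) is $o(R^{k-1})$. □

**Corollary 3.1** *Let the assumptions of Theorem 3.1 hold.*

*(i) If $n=2$ or $r=1$, then $E(h,\xi)\le ch$ for all $\xi$ and all $h\le h_0$.*

*(ii) If $n\le3$ or $r\le2$, and $\xi$ is uniformly distributed, then $E(h,\xi)\to0$ in probability.*

**Proof.** If $d=-1$, the sum in Theorem 3.1(i) must be empty. If $d\le0$, the probability that $E(h,\xi)\ge\varepsilon$ is at most the mean of $N_\varepsilon(h,\xi)$, which tends to zero by Theorem 3.1(ii). □

Every pointed rational polyhedral cone in $R^n$ has the form $\{v\mid Cv\ge0\}$ with $C$ an injective integer matrix. Condition $(S)$ was not used above. Theorem 3.1 and its corollary thus apply, with $d=n-3$, to minimal points of a convex body with respect to any such cone. This includes cones with empty interior, which are not covered by Theorem 2.4.1 of [1]; see Example 2.4.1 there.

## 4 Lower bounds for polyhedral sets

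**Theorem 4.1** *Let $C$ be an integer matrix satisfying $(S)$, with $d\ge0$. Each of the following holds for a suitable polytope $X$ with nonempty interior and suitable $\varepsilon,c>0$.*

*(i) $N_\varepsilon(h,0)\ge c\,h^{-d}$ for all small $h$.*

*(ii) If $d\ge1$, then $N_\varepsilon(h,\xi)\ge c\,h^{1-d}$ for all small $h$ and all $\xi$.*

*(iii) For a positive function $\omega$ given in advance, with $\omega(h)\to0$ as $h\to0$, there is a sequence $h_j\to0$ such that*
$$\int_{[0,1)^n}N_\varepsilon(h_j,\xi)\,d\xi\ge\omega(h_j)\,h_j^{-d}.$$
*If $d\ge1$, then $N_\varepsilon(h_j,\xi)\ge\omega(h_j)h_j^{-d}$ for every $\xi$.*

We first choose coordinates adapted to $C$. A unimodular change of variables preserves the family of grids, the zero shift and the uniform distribution of shifts.

**Lemma 4.1** *Under the assumptions of Theorem 4.1 there are unimodular coordinates $x=(p,s,t,u)$, with $p\in R^{d+1}$, $s,t$ real and $u\in R^{n-d-3}$, such that*
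$$\{p=0,\ s\ge0,\ t\ge0\}\subset D\subset\{p\ge0\}, \tag{6}$$
*and $C(0,1,\alpha,0)\ne0$ for every $\alpha>0$.*

**Proof.** A convex cone that spans a rational subspace contains a basis of the integer lattice of that subspace. Indeed, take a primitive vector in its relative interior, complete it to a basis, and add large multiples of it to the other basis vectors.

By $(S)$, $D$ has dimension $n$. Its lineality space is $\ker C$. Hence $D$ has a face $G$ of dimension $n-d-1=\max\{2,n-r+1\}$. The conjugate face $D^*\cap G^\perp$ spans $G^\perp$. Choose in it a lattice basis $p_1,\dots,p_{d+1}$. Then $p\ge0$ on $D$, and $p$ maps $Z^n$ onto $Z^{d+1}$ with kernel $Z^n\cap\operatorname{span}G$.

It remains to choose a basis of this kernel. If $r=n$, then $\dim G=2$, and we take the $s$- and $t$-axes along a lattice basis contained in $G$. If $r<n$, then $G$ is a half-space of its span, bounded by $\ker C$. We take the $t$- and $u$-axes along a basis of $Z^n\cap\ker C$, and complete this basis by an $s$-axis pointing into $G$. □

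By (6), $Cv=0$ implies $p(v)=0$. Points with different $p$ therefore have different outcomes.

The examples build on the classical observation that a line of irrational slope contains at most one lattice point; compare [7, Example 1]. Let $\alpha\in(0,1)$ be irrational. Put $f(p)=p_1$ if $d=0$, and $f(p)=p_1+\sqrt2\,p_2+p_3+\dots+p_{d+1}$ if $d\ge1$. Define
$$X^0_\alpha=\{x\mid |p|,|s|,|u|\le1,\ \ |t-\alpha s|\le p_1+\dots+p_{d+1}\},$$
$$X_\alpha=\{x\mid |p|,|s|,|u|\le1,\ \ f(p)\le t-\alpha s\le2f(p)\}.$$

Both are polytopes with nonempty interior. Let $X$ be either of them. A point of $X$ with $s>-1$ can be improved by moving in the direction $-(0,1,\alpha,0)$. The minimal point set of a polytope is closed [1, Proposition 2.1.5]. By compactness, for each $\kappa>0$ there is $\varepsilon>0$ such that
$$x\in X,\quad s\ge-1+\kappa\quad\Longrightarrow\quad \operatorname{dist}(Cx,\mathrm{Min}(A|\mathcal K))\ge\varepsilon. \tag{7}$$

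We also need a standard property of $\sqrt2$.

**Lemma 4.2** *Let $0<\tau\le1$. Any $\lfloor9/\tau\rfloor$ consecutive terms of an arithmetic progression with difference $\sqrt2$ meet every closed interval of length $\tau$ modulo $1$.*

**Proof.** Some convergent $a/b$ of $\sqrt2$ has $3/\tau\le b\le9/\tau$. For $0\le j<b$, the number $j\sqrt2$ is within $1/b$ of $ja/b$. The latter numbers are equally spaced modulo $1$. □

**Proposition 4.1** *Let $X=X_\alpha$ and $L\ge2$. There are $\varepsilon,c>0$ with the following property. Suppose that $R=1/h$ is large, $P/Q$ is a fraction in lowest terms with $Q\ge1$, and $\delta=|Q\alpha-P|$ satisfies*
$$Q\delta\le1/400,\qquad 2\le\delta R\le L.$$
*If $d\ge1$, then $N_\varepsilon(h,\xi)\ge cR^d/Q$ for every $\xi$. If $d=0$, then the mean of $N_\varepsilon(h,\xi)$ is at least $c/Q$.*

**Proof.** We work with $RX_\alpha$ and $\Lambda=\xi+Z^n$. Put
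$$\tau=\frac1{24Q},\qquad J_1=[\tau,2\tau],\qquad J_2=[5\tau,6\tau],\qquad\kappa=\frac1{24L},$$
and take $\varepsilon$ from (7). Write $\varphi=t-\alpha s$. For $\theta\in J_1\cup J_2$ consider the planar strip
$$T_\theta=\{(s,t)\mid |s|\le R,\ \ \theta\le\varphi\le2\theta\}.$$

*Step 1: each strip contains a point of the planar grid $(\xi_s,\xi_t)+Z^2$.* On grid points with $|s|\le Q$, the function $t-(P/Q)s$ takes all values in a coset of $Q^{-1}Z$. One of these points therefore has
$$|\varphi-\theta|\le\frac1{2Q}+\delta\le\frac1Q.$$
Adding $(Q,P)$ or $-(Q,P)$ changes $\varphi$ by $\delta\le\tau$, in whichever direction we choose. After at most $1/(Q\delta)+1$ steps we reach $\varphi\in[\theta,2\theta]$. At that point $|s|\le2Q+1/\delta\le R$.

Let $(s_\theta,t_\theta)$ be a grid point of $T_\theta$ with least $s$.

*Step 2: these points give minimal outcomes.* Let $p$ be a grid value with $|p|\le R$ and $\theta=f(p)\in J_1\cup J_2$. Put $x=(p,s_\theta,t_\theta,u)$, where $u$ is any grid value with $|u|\le R$.

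Suppose that $x'\in RX_\alpha\cap\Lambda$ and $Cx'\le Cx$. By (6), $p'\le p$. If $p'\ne p$, then $f(p')\le\theta-1<0$, which is impossible on $RX_\alpha$. Hence $p'=p$ and $s'\ge s_\theta$. The integer $t'-t_\theta$ is at least $\alpha(s'-s_\theta)-\theta>-1$, so it is nonnegative. By (6), $Cx'\ge Cx$. Thus $Cx'=Cx$, and $Cx$ is minimal.

*Step 3: one of the two intervals gives only spurious outcomes.* Let $\theta\in J_1$ and $\theta'\in J_2$. The values of $\varphi$ at the two chosen points differ by a number in $[\tau,11\tau]$. Since $11\tau<1/(2Q)$, this number is at distance at least $\tau$ from $Q^{-1}Z$.

On the other hand, the values of $t-(P/Q)s$ at these points differ by an element of $Q^{-1}Z$. Consequently $\delta|s_\theta-s_{\theta'}|/Q\ge\tau$, and
$$|s_\theta-s_{\theta'}|\ge\frac1{24\delta}\ge\kappa R .$$
The two numbers cannot both lie in $[-R,(-1+\kappa)R)$. Hence there is $J\in\{J_1,J_2\}$, depending on $\xi$ only through $(\xi_s,\xi_t)$, such that $s_\theta\ge(-1+\kappa)R$ for all $\theta\in J$.

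By Step 2 and (7), each grid value $p$ with $|p|\le R$ and $f(p)\in J$ gives an $\varepsilon$-spurious point after rescaling. These points are distinct.

*Step 4: counting.* If $d=0$, such a value $p$ exists with conditional probability $\tau$, given the other coordinates of the shift. This proves the assertion about the mean.

Let $d\ge1$. There are at least $cR^{d-1}$ grid choices of $p_3,\dots,p_{d+1}$ with absolute values at most $R/(4d)$. Fix one. The coordinate $p_2$ has at least $R/3$ consecutive grid values in $[-R/4,R/4]$. Since
$$R\tau\ge\frac1{12Q\delta}>27,$$
Lemma 4.2 shows that at least $R\tau/54$ of them admit a grid value $p_1$ with $f(p)\in J$. This value satisfies $|p_1|\le1+(\sqrt2+1)R/4\le R$. Altogether there are at least $cR^d/Q$ admissible values of $p$. □

**Proof of Theorem 4.1.** (i) Take $X=X^0_\alpha$. There are at least $ch^{-d}$ points $x=(p,0,0,0)\in hZ^n$ with $|p|\le1$ and $\sum p_i=0$. They belong to $X$ and have distinct outcomes.

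Suppose that $x'\in X\cap hZ^n$ and $Cx'\le Cx$. Then $p'\le p$ and $\sum p_i'\ge0$, so $p'=p$ and $t'=\alpha s'$. Irrationality of $\alpha$ gives $s'=t'=0$. By (6), $Cx'=Cx$. All these outcomes are thus minimal, and they are $\varepsilon$-spurious by (7) with $\kappa=1$.

For (ii) and (iii) take $X=X_\alpha$, where $\alpha=[0;a_1,a_2,\dots]$ and all $a_j\ge400$. The convergents $P_j/Q_j$ satisfy
$$\delta_j=|Q_j\alpha-P_j|<\frac1{a_{j+1}Q_j},$$
so $Q_j\delta_j\le1/400$.

(ii) Let all $a_j=400$. Then $\delta_j/\delta_{j+1}<401$, so every large $R$ satisfies $2\le\delta_jR\le802$ for some $j$. For this $j$ we also have $Q_j\le R$. Proposition 4.1 with $L=802$ gives $N_\varepsilon(h,\xi)\ge cR^{d-1}$.

(iii) Choose $a_{j+1}$ successively so large that
$$\omega(h)\le\frac1{jQ_j}\qquad\text{for }0<h\le\frac1{a_{j+1}Q_j}.$$
Put $h_j=\delta_j/2$ and apply Proposition 4.1 with $L=2$. The resulting bound $ch_j^{-d}/Q_j$ is at least $\omega(h_j)h_j^{-d}$ for all large $j$. □

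## 5 Multiobjective optimization problems

Combining Corollary 3.1 with Theorem 4.1 gives the classification.

**Theorem 5.1** *Let $n\ge2$ and let $C$ be an integer $m\times n$ matrix of rank $r$ satisfying $(S)$.*

*(i) $E(h,\xi)\to0$ for every convex body and every shift if and only if $n=2$ or $r=1$.*

*(ii) For a uniformly distributed shift, $E(h,\xi)\to0$ in probability for every convex body if and only if $n\le3$ or $r\le2$.*

*(iii) If $n\ge4$ and $r\ge3$, there is a polytope with nonempty interior for which*
$$\liminf_{h\to0}\ \inf_\xi E(h,\xi)>0 .$$

**Proof.** Sufficiency in (i) and (ii) is Corollary 3.1. Necessity in (i) follows from Theorem 4.1(i). Theorem 4.1(ii) gives (iii), and hence necessity in (ii). □

In particular, let $C$ be the identity on $R^m$. A convex body then has $O(h^{3-m})$ $\varepsilon$-spurious minimal grid points, although the number of all its minimal grid points can be of order $h^{1-m}$. A random shift removes the spurious points with probability tending to one when $m\le3$. For $m\ge4$ there is a polytope for which no choice of shifts removes them.

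Rational criteria reduce to integer ones by scaling. The last example shows that arbitrary real criteria cannot be allowed, even in the plane.

**Example 5.1** Let $Cx=(x_1+\sqrt2\,x_2,\ x_2)$ and $X=C^{-1}([0,1]^2)$. Then $A$ is the square of [1, Example 2.1.1], and $\mathrm{Min}(A|\mathcal K)=\{0\}$.

The point of $C(RX\cap\Lambda)$ with least first coordinate is unique, hence minimal. For large $R$, Lemma 4.2 shows that this coordinate is at most $18/R$. Since $\det C=1$, the mean number of points of $C(\Lambda)$ in $[0,18/R]\times[0,\varepsilon R]$ is $18\varepsilon$. Thus, for all small $h$, we have $E(h,\xi)\ge\varepsilon$ with probability at least $1-18\varepsilon$.
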